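\documentclass[12pt]{article}
\usepackage[a4paper, margin=0.98in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[thm]{Claim}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hr}{\mathbb{H}_r}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Exact Price of Anarchy of Clustering Games\\ on Uniform Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the price of anarchy of conflict-free seeking agents on $r$-uniform hypergraphs with $k$ colors, for all $k,r\ge2$. This solves a problem of R.~Smorodinsky and S.~Smorodinsky. The result follows from an exact formula that holds for every clustering game on $r$-uniform hypergraphs and every symmetric non-negative welfare function that is additive over the hyperedges. We also use the formula to find optimal tolls for conflict-free seeking agents and to settle three variants proposed by the same authors.
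\end{abstract}

\section{Introduction}

A radio station broadcasts on one frequency, but each of its listeners hears it together with a different group of competitors. Situations of this kind, where a single decision is played against many groups, are modeled by {\em hypergraphical games} \cite{PR08}. The players are the vertices of a hypergraph, a small game is played on every hyperedge, and each player collects her payoffs from the hyperedges that contain her. R.~Smorodinsky and S.~Smorodinsky \cite{SS17} singled out the {\em hypergraphical clustering games}, in which neither the names of the players nor the names of the actions (the {\em colors}) affect the small game. They asked how much welfare is lost when the vertices choose their own colors. The loss is measured by the price of anarchy (PoA) \cite{KP09}, the largest ratio between the optimal welfare and the welfare of a Nash equilibrium.

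Two kinds of agents are analyzed in \cite{SS17}. A {\em non-monochromatic seeking} agent is paid by each of her hyperedges that has at least two colors, and for these agents the PoA is found exactly. A {\em conflict-free seeking} agent is paid by each of her hyperedges in which nobody else has her color. For these agents, with $k$ colors and hyperedges of size $r<2k$, the bounds of \cite{SS17} are
\begin{equation}\label{eq:old}
\frac mr\left(\frac{k}{k-1}\right)^{r-1}\ \le\ PoA\ \le\ \frac mr\cdot\frac{2k+r-2}{2k-r},
\qquad\text{where } m=\begin{cases} r&\text{if } r\le k,\\ k-1&\text{if } r>k.\end{cases}
\end{equation}
For $r\ge 2k$ the PoA is infinite. When $k=r$ is large, \eqref{eq:old} places the PoA roughly between $e$ and $3$. When $r=2k-1$ it does not determine the order of magnitude: the lower bound stays below $e^2/2$ and the upper bound is about $2k$. Closing the gap is posed in \cite{SS17} as an open problem.

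In this paper we close it for all $k$ and $r$. Our results, for $r$-uniform hypergraphs, are the following.
\begin{itemize}
\item
The upper bound in \eqref{eq:old} is attained whenever $r\le 2k-2$. In particular the PoA for $k=r$ is $3-\frac2k$. In the remaining case, $r=2k-1$, that bound is not tight and the PoA is $\frac{(k-1)(3k-2)}{2k-1}$.
\item
For every clustering game, and every symmetric non-negative welfare function that is additive over the hyperedges, the PoA is given by an optimization over the random colorings of one hyperedge, subject to one linear constraint. The same value bounds the loss in coarse correlated equilibria. Unless the game is degenerate, it is approached by equilibria that resist all coalitions comprising a sufficiently small constant fraction of the players.
\item
The lower bound in \eqref{eq:old} is the exact answer to a different question. It is the smallest PoA that can be reached by keeping the conflict-free welfare and redesigning the symmetric game played on a hyperedge. An explicit toll on collisions achieves it, even when $r\ge 2k$.
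\item
We give closed forms for three variants suggested in \cite{SS17}, among them the frequency assignment objective of serving as many listeners as possible.
\end{itemize}

\subsection{Related literature}

The closest work is \cite{SS17}, and we are not aware of any earlier improvement of \eqref{eq:old}. We take two ideas from that paper. One is to add up the equilibrium inequalities over all vertices and colors. The other, credited there to Ron Holzman, is to use an $r$-partite hypergraph in which the optimal coloring is constant on each part while the equilibrium uses all colors in each part. In Holzman's example all colorings of a hyperedge occur equally often. Our main new step is to show that {\em every} symmetric rational distribution of colorings that satisfies the summed inequality occurs in a pure equilibrium of an $r$-partite hypergraph.

On graphs both kinds of agents play the Max $k$-Cut game, whose PoA is $\frac k{k-1}$ (see Kun, Powers and Reyzin \cite{KPR13}). Coalitional deviations in clustering games on graphs are studied by Gourv\`es and Monnot \cite{GM09} and by Feldman and Friedler \cite{FF15}, the effect of the topology by Kleer and Sch\"afer \cite{KS20}, and approximate equilibria by Bil\`o et al.\ \cite{BDDI25}. Aloisio, Flammini and Vinci \cite{AFV20} bound the PoA of hedonic games on hypergraphs, where an agent is paid for hyperedges that lie inside her own cluster.

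That a summed equilibrium inequality extends to coarse correlated equilibria is the theme of Roughgarden's smoothness framework \cite{Rou15}. The version with uniformly random deviations, which is the one relevant here, was applied to the Max-Cut game by Anshelevich, Postl and Wexler \cite{APW13}. Linear programs that compute a PoA are known in other settings; see Bil\`o \cite{Bil18} and Paccagnan, Chandan and Marden \cite{PCM20}. The extremal games in \cite{PCM20} are built by choosing the players' action sets. We do not have this freedom, since every vertex may use every color.

Optimal tolls for congestion games are derived in \cite{PCFM19}. Changing a potential function in order to improve its local optima is the non-oblivious local search of Khanna et al.\ \cite{KMSV98}. The recurrence behind our tolls is the Stein equation of the binomial distribution \cite{Ehm91}.

\subsection{Organization of the paper}

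Section~\ref{sec:model} gives the definitions and Section~\ref{sec:results} states four theorems. The general formula is proved in Section~\ref{sec:general} and applied to conflict-free seeking agents in Section~\ref{sec:cf}. Section~\ref{sec:tolls} treats tolls and Section~\ref{sec:served} the three variants. Section~\ref{sec:discussion} lists some questions that remain open.

\section{Model}\label{sec:model}

Fix integers $k,r\ge2$. Let $\Hr$ be the family of finite hypergraphs $H=(V,\E)$ with $\E\neq\emptyset$ in which every hyperedge has exactly $r$ vertices. Hyperedges are neither weighted nor repeated. We call $H$ {\em linear} if distinct hyperedges share at most one vertex, and {\em $r$-partite} if $V$ splits into $r$ parts, each of which meets every hyperedge once.

A {\em pattern} is a vector $x\in[k]^r$. We write $(x_{-j},i)$ for the pattern obtained from $x$ by changing its $j$th entry to $i$. A {\em constituent game} is a tuple $f=(f_1,\dots,f_r)$ of real functions on patterns such that
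\begin{equation}\label{eq:sym}
f_j(\pi(x_1),\dots,\pi(x_r))=f_j(x)\qquad\text{and}\qquad f_j(x_{\sigma(1)},\dots,x_{\sigma(r)})=f_{\sigma(j)}(x)
\end{equation}
for all permutations $\pi$ of $[k]$ and $\sigma$ of $[r]$. A function on patterns is {\em symmetric} if it is invariant under permutations of the colors and of the positions. A {\em local welfare function} is a symmetric function $w\ge0$ with $w^*:=\max_x w(x)>0$.

A {\em coloring} is a map $c:V\to[k]$. Order each hyperedge $e$ arbitrarily, let $j(v,e)$ be the position of $v$ in $e$, and let $c_e$ be the pattern that $c$ induces on $e$. Utilities and social welfare are given by
$$
u_v(c)=\sum_{e\in\E:\,v\in e}f_{j(v,e)}(c_e),\qquad SW(c)=\sum_{e\in\E}w(c_e).
$$
By symmetry they do not depend on the chosen orders. When $w=\sum_j f_j$, the social welfare is the sum of the utilities.

A {\em class} of a pattern is the set of all positions that carry one of its colors. Classes of size one and two are {\em singletons} and {\em pairs}. We let $t(x)$, $s(x)$ and $q(x)$ denote the numbers of classes, singletons and pairs of $x$. The following agents all come from \cite{SS17}, where the last two are suggested for future study.
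\begin{enumerate}
\item {\em Conflict-free seeking:} $f_j(x)=1$ if $\{j\}$ is a singleton of $x$, and $f_j(x)=0$ otherwise. The sum of utilities corresponds to $w=s$.
\item {\em Non-monochromatic seeking:} $f_j(x)=\one[t(x)\ge2]$.
\item {\em Prize sharing:} $f_j(x)=1/s(x)$ if $\{j\}$ is a singleton of $x$, and $f_j(x)=0$ otherwise.
\item {\em Service seeking:} $f_j(x)=\one[s(x)\ge1]$.
\end{enumerate}

A coloring $c$ is a {\em (pure) Nash equilibrium} if $u_v(c_{-v},i)\le u_v(c)$ for every vertex $v$ and color $i$. A random coloring is a {\em coarse correlated equilibrium} if each of these inequalities holds in expectation. This includes mixed and correlated equilibria. For $L\ge1$, a coloring $c$ is {\em $L$-stable} if, whenever $c'$ differs from $c$ on at most $L$ vertices, every vertex $v$ with $c'(v)\ne c(v)$ has $u_v(c')<u_v(c)$. Thus an $L$-stable coloring is a strict Nash equilibrium from which no coalition of at most $L$ players can deviate without hurting a member.

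Put $O(H)=\max_c SW(c)$, which is positive, and
$$
PoA(\Hr,k)=\sup\left\{\frac{O(H)}{SW(c)}\ :\ H\in\Hr,\ c\text{ is a Nash equilibrium of }H\right\}.
$$
A positive number divided by zero is read as $\infty$.

\section{Results}\label{sec:results}

Define the {\em total gain} of a pattern by
$$
g(x)=\sum_{j=1}^r\sum_{i=1}^k\bigl(f_j(x_{-j},i)-f_j(x)\bigr).
$$
By \eqref{eq:sym}, $g$ is symmetric. Each unilateral move cancels against the reverse move, so
\begin{equation}\label{eq:zero}
\sum_{x\in[k]^r}g(x)=0 .
\end{equation}
Let
\begin{equation}\label{eq:rho}
\rho=\min\bigl\{\Ex_\mu w\ :\ \mu\text{ is a probability distribution on }[k]^r\text{ with }\Ex_\mu g\le0\bigr\}.
\end{equation}
We call a distribution {\em feasible} if $\Ex_\mu g\le 0$. The uniform distribution is feasible by \eqref{eq:zero}, so the minimum exists.

\begin{thm}\label{thm:general}
For all $k,r\ge2$, every constituent game and every local welfare function,
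$$PoA(\Hr,k)=\frac{w^*}{\rho}.$$
Moreover:
\begin{enumerate}
\item Every coarse correlated equilibrium of every $H\in\Hr$ has expected welfare at least $\frac{\rho}{w^*}\,O(H)$.
\item If $g$ takes rational values, the supremum defining the PoA is attained on a linear $r$-partite hypergraph.
\item If $g$ is not identically zero, then for every $0<T<w^*/\rho$ there is a $\delta>0$ with the following property. There are arbitrarily large linear $r$-partite hypergraphs $H=(V,\E)\in\Hr$ that have a $\delta|V|$-stable coloring $c$ with $O(H)/SW(c)>T$.
\end{enumerate}
\end{thm}

Our main result evaluates this formula in the case left open in \cite{SS17}.

\begin{thm}\label{thm:cf}
Let $k,r\ge2$. For conflict-free seeking agents, with welfare equal to the sum of utilities:
\begin{enumerate}
\item $PoA(\Hr,k)=\dfrac{2k+r-2}{2k-r}$ \ if $r\le k$.
\item $PoA(\Hr,k)=\dfrac{k-1}{r}\cdot\dfrac{2k+r-2}{2k-r}$ \ if $k<r\le 2k-2$.
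\item $PoA(\Hr,k)=\dfrac{(k-1)(3k-2)}{2k-1}$ \ if $r=2k-1$.
\item $PoA(\Hr,k)=\infty$ \ if $r\ge2k$.
\end{enumerate}
The conclusions of all three parts of Theorem~\ref{thm:general} hold for these agents.
\end{thm}

For pure equilibria, part 4 and the upper bounds in parts 1 and 2 are due to \cite{SS17}. The values for $r=2$ and the lower bound for $(k,r)=(2,3)$ are also contained in \eqref{eq:old}. The other lower bounds, and the upper bound in part 3, are new.

Suppose next that a regulator may change the constituent game, while outcomes are still judged by $w=s$. Tolls are treated as transfers and do not enter the welfare. Let $Z$ be binomial with parameters $r$ and $1/k$, and put
$$
\tau(n)=\frac{r}{r-n}\cdot\frac{\Pr[Z>n]}{\Pr[Z=n]}\qquad(1\le n\le r-1).
$$

\begin{thm}\label{thm:tolls}
Let $k,r\ge2$ and $w=s$, and let $m$ be as in \eqref{eq:old}. The minimum of $PoA(\Hr,k)$ over all constituent games is
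$$\frac mr\left(\frac k{k-1}\right)^{r-1}.$$
It is achieved by charging a conflict-free seeking agent $\tau(n)$ for each hyperedge in which she shares her color with exactly $n\ge1$ other agents. With these tolls every $H\in\Hr$ has a pure Nash equilibrium.
\end{thm}

Finally, call a hyperedge {\em served} if some color appears in it exactly once. The number of served hyperedges is the natural objective in frequency assignment. It equals the sum of utilities of prize sharing agents, and $1/r$ times the sum of utilities of service seeking agents.

\begin{thm}\label{thm:served}
Let $k,r\ge 2$ and $w=\one[s\ge1]$. Put $h=\lfloor r/2\rfloor$ and $\ell=\lfloor r/3\rfloor$.
\begin{enumerate}
\item For conflict-free seeking agents, $PoA(\Hr,k)$ is infinite if $r\ge 2k$, and otherwise equals
$$1+\frac{r-1}{k-h}\quad\text{if } r\le k,\qquad\qquad 1+\frac{(k-1)^2}{r(k-h)}\quad\text{if } r>k.$$
\item For prize sharing agents, $PoA(\Hr,k)$ is infinite if $r\ge2k$, and otherwise equals
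$$1+\frac{2(\min\{k,r\}-1)}{r'(k-h)},$$
where $r'=r$ for even $r$ and $r'=r+3$ for odd $r$.
\item For service seeking agents and $r\ge4$,\footnote{For $r\le3$ these agents are the non-monochromatic seeking ones.} $PoA(\Hr,k)$ is infinite if $r\ge 3k$, and otherwise equals
$$1+\frac{\lfloor 4(r-1)/3\rfloor}{r(k-\ell)-\eta},$$
where $\eta=\ell+2$ if $r\equiv2\pmod 3$ and $\eta=0$ if not.
\end{enumerate}
\end{thm}

\section{Agents with an arbitrary constituent game}\label{sec:general}

In this section $f$ and $w$ are arbitrary. A Nash equilibrium must satisfy one inequality for each vertex and color, whereas \eqref{eq:rho} retains only their sum. The following lemma shows that nothing is lost by this.

\begin{lem}\label{lem:realize}
Let $\mu$ be a distribution on $[k]^r$ with rational probabilities. For infinitely many integers $N$ there are a linear $r$-partite hypergraph $H=(V,\E)\in\Hr$ with $rkN\le|V|\le 2rkN$ and a coloring $c$ such that:
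\begin{enumerate}
\item $O(H)=|\E|\,w^*$ and $SW(c)=|\E|\,\Ex_\mu w$.
\item For every vertex $v$ and every color $i'\ne c(v)$,
$$u_v(c_{-v},i')-u_v(c)=\frac{N}{rk(k-1)}\,\Ex_\mu g .$$
\end{enumerate}
\end{lem}

\begin{proof}
Averaging $\mu$ over all permutations of colors and positions keeps it rational and changes neither $\Ex_\mu w$ nor $\Ex_\mu g$. So we may assume that $\mu$ is symmetric.

Let $N\ge r$ be any integer for which all the numbers $N\mu(x)$ are integers. Form a list $x^0,\dots,x^{N-1}$ in which each pattern $x$ appears $N\mu(x)$ times. By Bertrand's postulate there is a prime $p$ with $N\le p\le 2N$. Put $V=[r]\times[k]\times\mathbb Z_p$, and let $\E$ consist of the sets
$$
e(a,b)=\bigl\{(j,\ x^b_j,\ a+jb)\ :\ j\in[r]\bigr\}\qquad(a\in\mathbb Z_p,\ 0\le b<N),
$$
each ordered by $j$. The first coordinate makes $H$ $r$-partite. The third coordinate is the standard construction of a transversal design. Since $p\ge r$ and $p\ge N$, the residues $a+jb$ and $a+j'b$ for two positions $j\neq j'$ determine $a$ and $b$. Hence the sets $e(a,b)$ are distinct and $H$ is linear. Define
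$$c(j,i,z)=i .$$

(1) The pattern of $c$ on $e(a,b)$ is $x^b$, so $SW(c)=p\sum_b w(x^b)=|\E|\,\Ex_\mu w$. Now choose a pattern $x^*$ with $w(x^*)=w^*$. The coloring $(j,i,z)\mapsto x^*_j$ induces $x^*$ on every hyperedge, so $O(H)=|\E|\,w^*$.

(2) The vertex $v=(j,i,z)$ belongs to $e(a,b)$ exactly when $x^b_j=i$ and $a=z-jb$. It therefore lies in one hyperedge for each $b$ with $x^b_j=i$, and in no others. For $i'\neq i$ this gives $u_v(c_{-v},i')-u_v(c)=N\,\Gamma(j,i,i')$, where
$$
\Gamma(j,i,i')=\sum_{x:\,x_j=i}\mu(x)\bigl(f_j(x_{-j},i')-f_j(x)\bigr).
$$
Permutations of positions and colors act transitively on the $rk(k-1)$ triples $(j,i,i')$ with $i\ne i'$. By \eqref{eq:sym} and the symmetry of $\mu$, they preserve $\Gamma$. So $\Gamma$ takes the same value on all these triples. Its sum over them is $\Ex_\mu g$, which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
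We first prove part 1, which gives $PoA\le w^*/\rho$. We then prove parts 2 and 3. Each of them gives $PoA\ge w^*/\rho$, and at least one of them applies to any game, since the zero function is rational.

\medskip
\noindent{\bf Upper Bound:}
For every coloring $c$ of a hypergraph $H\in\Hr$, grouping the terms by hyperedge gives
\begin{equation}\label{eq:sum}
\sum_{v\in V}\sum_{i=1}^k\bigl(u_v(c_{-v},i)-u_v(c)\bigr)=\sum_{e\in\E}g(c_e).
\end{equation}
Let $c$ be a coarse correlated equilibrium. Choose $e\in\E$ uniformly and independently of $c$, and let $\mu$ be the distribution of $c_e$. Every term on the left of \eqref{eq:sum} has non-positive expectation, so $\mu$ is feasible. Thus $\Ex\, SW(c)=|\E|\,\Ex_\mu w\ge|\E|\rho$. Since $O(H)\le|\E|w^*$, part 1 follows.

\medskip
\noindent{\bf Lower Bound:}
If $g$ is rational, the feasible distributions form a polytope with rational vertices, and the minimum in \eqref{eq:rho} is attained at one of them. Applied to this vertex, Lemma~\ref{lem:realize} yields a Nash equilibrium with $O(H)/SW(c)=w^*/\rho$. This is part 2.

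For part 3, suppose that $g$ is not identically zero and that $T\rho<w^*$. By \eqref{eq:zero} some pattern $y$ has $g(y)<0$. Mixing a minimizer of \eqref{eq:rho} with a small mass on $y$ gives a distribution $\mu$ with
$$\Ex_\mu g<0\qquad\text{and}\qquad T\,\Ex_\mu w<w^* .$$
Both inequalities are strict, so we may take $\mu$ to be rational. Put
$$
\gamma=\frac{-\Ex_\mu g}{rk(k-1)},\qquad D=\max_{j,x}f_j(x)-\min_{j,x}f_j(x),\qquad \delta=\frac{\gamma}{2rkD}.
$$
These numbers are positive. Take $H$ and $c$ from Lemma~\ref{lem:realize}, with $N$ arbitrarily large. Then $O(H)/SW(c)>T$.

Suppose that $c'$ differs from $c$ exactly on a set $S$ with $|S|\le\delta|V|$, and let $v\in S$. As $H$ is linear, at most $|S|-1$ of the hyperedges containing $v$ contain another vertex of $S$. On the remaining hyperedges containing $v$, the colorings $c'$ and $(c_{-v},c'(v))$ agree. Therefore
$$
u_v(c')-u_v(c)\le -N\gamma+D(|S|-1)<-N\gamma+D\delta\cdot2rkN=0 .
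$$
So $c$ is $\delta|V|$-stable.
\end{proof}

\section{Conflict-free seeking agents}\label{sec:cf}

In this section the agents are conflict-free seeking and $w=s$. Pure equilibria exist, because $\sum_e t(c_e)$ is a potential function \cite{SS17}. Note that $w^*=m$. Indeed, if $r\le k$ all positions can have different colors. If $r>k$ some color must repeat, and the best pattern has $k-1$ singletons and one further class.

The next claim is the count made in \cite[Lemma 5.2]{SS17}, written for a single hyperedge.

\begin{claim}\label{cl:g}
For every pattern $x$ we have $g(x)=r\,(k-t(x))-(k-1)\,s(x)$.
\end{claim}

\begin{proof}
Only the terms with $i\ne x_j$ contribute to $g(x)$. For such a term, $f_j(x_{-j},i)=1$ exactly when $i$ does not occur in $x$. This happens for $k-t(x)$ colors at each of the $r$ positions. Each $f_j(x)$ is subtracted $k-1$ times, and $\sum_j f_j(x)=s(x)$.
\end{proof}

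We need two linear lower bounds on $g$, together with patterns for which they are equalities.

\begin{lem}\label{lem:lines}
Let $x$ be a pattern.
\begin{enumerate}
\item $2g(x)\ge r(2k-r)-(2k+r-2)\,s(x)$, with equality if every class of $x$ is a singleton or a pair.
\item If $r=2k-1$, then $g(x)\ge(2k-1)-(3k-2)\,s(x)$. Equality holds if $x$ consists of $k-1$ pairs and a singleton, or of $k-2$ pairs and a class of size three.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $r\ge s+2(t-s)$, that is, $2t\le r+s$, with equality when no class has more than two elements. Substitute this in Claim~\ref{cl:g}.

(2) We claim that $t\le k-1+s$. If $s\ge1$ this follows from $t\le k$. If $s=0$ then $t\le\lfloor r/2\rfloor=k-1$. By Claim~\ref{cl:g},
$$g\ge r(1-s)-(k-1)s=(2k-1)-(3k-2)s.$$
The two listed patterns have $(t,s)=(k,1)$ and $(t,s)=(k-1,0)$, so both satisfy $t=k-1+s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
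The function $g$ is integer valued, and it equals $r(k-1)\neq0$ on a monochromatic pattern. So all parts of Theorem~\ref{thm:general} apply, and $PoA(\Hr,k)=m/\rho$. It remains to compute $\rho$.

\medskip
\noindent{\bf Parts 1 and 2:}
In both cases $r\le2k-2$. Put
$$\rho_0=\frac{r(2k-r)}{2k+r-2}.$$
By Lemma~\ref{lem:lines}(1), every feasible $\mu$ has $\Ex_\mu s\ge\rho_0$. Hence $\rho\ge\rho_0$.

For the reverse inequality we use two patterns. The pattern $y$ has $\lfloor r/2\rfloor$ pairs and, if $r$ is odd, one singleton. The pattern $z$ has $r$ singletons if $r\le k$, and it has $2k-r$ singletons and $r-k$ pairs if $r>k$. Each uses at most $k$ colors. Since
$$
\rho_0-1=\frac{(r-1)(2k-r-2)}{2k+r-2}\ge0 ,
$$
we have $s(y)\le1\le\rho_0$. Since $2k+r-2$ is at least as large as each of $r$ and $2k-r$, we have $\rho_0\le\min\{r,2k-r\}=s(z)$. So some distribution $\mu$ on $\{y,z\}$ has $\Ex_\mu s=\rho_0$. Both patterns give equality in Lemma~\ref{lem:lines}(1), and thus $\Ex_\mu g=0$. Hence $\rho=\rho_0$, and $m/\rho_0$ is the stated value.

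\medskip
\noindent{\bf Part 3:}
Put $\rho_1=\frac{2k-1}{3k-2}$, which lies between $0$ and $1$. Lemma~\ref{lem:lines}(2) gives $\rho\ge\rho_1$. Give probability $\rho_1$ to a pattern with $k-1$ pairs and a singleton, and probability $1-\rho_1$ to a pattern with $k-2$ pairs and a class of size three. Then $\Ex_\mu s=\rho_1$, and the equality cases of the lemma give $\Ex_\mu g=0$. So $\rho=\rho_1$. As $r>k$, the PoA is $(k-1)/\rho_1$.

\medskip
\noindent{\bf Part 4:}
A pattern that uses every color at least twice has $s=0$ and $g=0$. Hence $\rho=0$.
\end{proof}

As an illustration take $k=r=3$. The list in Lemma~\ref{lem:realize} can be taken to contain each of the $18$ two-colored patterns twice and each of the $6$ three-colored patterns once. Every vertex then lies in $14$ hyperedges. In the equilibrium it is paid by $6$ of them, whichever color it chooses, while in the optimum it is paid by all $14$. The ratio is $7/3$, compared with the lower bound $9/4$ in \eqref{eq:old}.

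\section{Conflict-free seeking agents who pay tolls}\label{sec:tolls}

Put $\varphi(0)=1$ and $\varphi(n)=-\tau(n)$ for $1\le n\le r-1$. In the game with tolls, an agent receives $\varphi(n)$ from a hyperedge in which exactly $n$ others have her color. This is a constituent game. Let $n_i(x)$ be the number of entries of $x$ equal to $i$, and write $\beta_n=\Pr[Z=n]$. The tolls are chosen so that the total gain depends only on the number of singletons.

\begin{lem}\label{lem:tolls}
In the game with tolls, $g(x)=\dfrac{r}{\beta_1}\bigl(k\beta_1-s(x)\bigr)$ for every pattern $x$.
\end{lem}

\begin{proof}
Set $\varphi(-1)=\varphi(r)=0$. Each of the $r-n_i$ agents whose color is not $i$ would receive $\varphi(n_i)$ after moving to $i$. Each of the $n_i$ agents whose color is $i$ now receives $\varphi(n_i-1)$ and has $k-1$ possible moves. Hence
$$
g(x)=\sum_{i=1}^kF(n_i(x)),\qquad\text{where } F(n)=(r-n)\varphi(n)-(k-1)n\,\varphi(n-1).
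$$
Put $a_n=(r-n)\beta_n\varphi(n)$ for $0\le n\le r$, and $a_{-1}=0$. The identity $(k-1)n\beta_n=(r-n+1)\beta_{n-1}$, valid for $1\le n\le r$, shows that
$$\beta_nF(n)=a_n-a_{n-1}\qquad(0\le n\le r).$$
By the definition of $\varphi$ we have $a_0=r\beta_0$, and $a_n=-r\Pr[Z>n]$ for $1\le n\le r$. So $a_n-a_{n-1}=r\beta_n$ for $n\ne1$, while $a_1-a_0=r\beta_1-r$. Thus $F(n)=r-\frac r{\beta_1}\one[n=1]$. Summing over the $k$ colors proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tolls}]
Under the uniform distribution the expectation of $s$ is $k\beta_1=r(1-\frac1k)^{r-1}$. This distribution is feasible for every constituent game, so always $\rho\le k\beta_1$. In the game with tolls, Lemma~\ref{lem:tolls} shows that $\mu$ is feasible if and only if $\Ex_\mu s\ge k\beta_1$, so there $\rho=k\beta_1$. By Theorem~\ref{thm:general} the least PoA is $m/(k\beta_1)$, and the tolls achieve it.

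For the existence of an equilibrium, consider Rosenthal's potential \cite{Ros73},
$$\psi(c)=\sum_{e\in\E}\ \sum_{i=1}^k\ \sum_{n=0}^{n_i(c_e)-1}\varphi(n).$$
When one vertex changes color, $\psi$ changes by the same amount as its utility. So a coloring that maximizes $\psi$ is a Nash equilibrium.
\end{proof}

\section{Counting served hyperedges}\label{sec:served}

For a welfare function with values in $\{0,1\}$, Theorem~\ref{thm:general} reduces to two extremal problems about a single pattern.

\begin{lem}\label{lem:01}
Suppose that the set of values of $w$ is $\{0,1\}$. Put
$$A=\min\{g(x):w(x)=0\},\qquad B=\max\{-g(x):w(x)=1\}.$$
Then $PoA(\Hr,k)=\infty$ if $A\le0$, and $PoA(\Hr,k)=1+B/A$ if $A>0$.
\end{lem}

\begin{proof}
If $A\le0$, a point mass shows that $\rho=0$. If $A>0$, then $B>0$ by \eqref{eq:zero}. Among the distributions with $\Ex_\mu w=\lambda$, the least value of $\Ex_\mu g$ is $(1-\lambda)A-\lambda B$. So $\rho=A/(A+B)$, and Theorem~\ref{thm:general} applies with $w^*=1$.
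\end{proof}

For example, take non-monochromatic seeking agents, $r\ge3$ and $w=\one[t\ge2]$. All $r(k-1)$ moves from a monochromatic pattern gain $1$, and any other pattern has at most one losing move. Thus $A=r(k-1)$ and $B=1$. This recovers, for uniform hypergraphs, the value $1+\frac1{(k-1)r}$ of \cite{SS17}, now with the three further conclusions of Theorem~\ref{thm:general}.

\begin{proof}[Proof of Theorem~\ref{thm:served}]
We compute $A$ and $B$ in each case. In parts 1 and 2, if $r\ge2k$ then a pattern using every color at least twice has $w=g=0$, and the PoA is infinite. So for these two parts assume $r<2k$, which means $h<k$. Let $y$ be a pattern with $h-1$ pairs and one further class, of size two or three. Let $z$ be a pattern with $m$ singletons; it has $\min\{k,r\}$ classes.

\medskip
\noindent{\bf Part 1:}
We use Claim~\ref{cl:g}. If $s=0$ then $t\le h$, with equality for $y$. So $A=r(k-h)$. The pattern $z$ maximizes both $t$ and $s$, so $B=-g(z)$. This is $r(r-1)$ if $r\le k$, and $(k-1)^2$ if $r>k$.

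\medskip
\noindent{\bf Part 2:}
If $s=0$, an agent is paid only after moving to an unused color. She then receives $\frac12$ if she has left a pair, and $1$ otherwise. Hence $g=(k-t)(r-q)$. Here $t\le h$, and $q\le r/2$ for even $r$ while $q\le(r-3)/2$ for odd $r$. The pattern $y$ attains both bounds, so $A=(k-h)r'/2$.

Now let $s\ge1$. An agent in a singleton loses $1/s$ by moving to any of the $t-1$ other used colors, and her payoff is unchanged by a move to an unused color. The other agents have payoff zero and cannot lose. So $-g\le t-1\le\min\{k,r\}-1$. In $z$, either all agents are in singletons or all colors are used, so no move gains anything and both inequalities are equalities. Thus $B=\min\{k,r\}-1$.

\medskip
\noindent{\bf Part 3:}
If $s=0$, then $g$ counts the moves that create a singleton. These are all moves to an unused color, and the moves from a pair to another used color. Hence
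$$g=r(k-t)+2q(t-1).$$
If $r\ge3k$, a pattern using every color at least three times has $w=g=0$, and the PoA is infinite. Assume from now on that $r<3k$, so that $k\ge\ell+1$. Write $r=3\ell+\nu$ with $\nu\in\{0,1,2\}$, and note that $\ell\ge1$.

If $s=0$ and $t\le\ell$, then $g\ge r(k-\ell)$, with equality for a pattern with $\ell$ classes, all of size at least three. If $s=0$ and $t=\ell+d$ with $d\ge1$, then $r\ge2q+3(t-q)$ gives $q\ge3d-\nu$. In this case
$$
g\ge r(k-\ell)+\Delta(d),\qquad\text{where }\Delta(d)=2(3d-\nu)(\ell+d-1)-rd .
$$
Since $\Delta(d+1)-\Delta(d)=3\ell+12d-3\nu>0$, the least value of $\Delta$ is $\Delta(1)=(3-2\nu)\ell-\nu$. This is non-negative for $\nu\le1$. For $\nu=2$ it equals $-(\ell+2)$, and the bound is attained by $\ell$ classes of size three and one pair. So $A=r(k-\ell)-\eta$, and $A\ge r-\eta>0$.

If $s\ge1$, then $-g$ counts the moves after which no singleton remains. A move affects only two colors, so there are no such moves if $s\ge3$, and there are two if $s=2$. If $s=1$, either the agent in the singleton joins one of the $t-1$ other classes, or she is joined by one of the $r-1-2q$ agents in classes of size at least three. There are $t-1-q$ such classes, so
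$$
-g=(r-1)+(t-1-q)-q\le r-1+\left\lfloor\frac{r-1}3\right\rfloor=\left\lfloor\frac{4(r-1)}3\right\rfloor .
$$
Equality holds for a singleton together with $\lfloor(r-1)/3\rfloor$ classes of size at least three. This pattern exists because $r\ge4$ and $k\ge\ell+1$. The value exceeds $2$, so $B=\lfloor4(r-1)/3\rfloor$.

In all three parts, Lemma~\ref{lem:01} now gives the stated value.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

Let $k\to\infty$ with $r/k\to\alpha$. By Theorem~\ref{thm:cf}, the PoA of conflict-free seeking agents tends to $\frac{2+\alpha}{2-\alpha}$ for $\alpha\le1$ and to $\frac{2+\alpha}{\alpha(2-\alpha)}$ for $1<\alpha<2$. By Theorem~\ref{thm:tolls}, optimal tolls lower these limits to $e^\alpha$ and $e^\alpha/\alpha$. For $r\le 2k-2$, then, the gap in \eqref{eq:old} is exactly what a regulator can gain. The proofs also explain the gap. In the worst equilibria every collision involves just two agents, so that the unpaid agents block as many colors as possible. Such an equilibrium can be worse than a uniformly random coloring, and the tolls rule this out.

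Several questions are not answered by our method.
\begin{itemize}
\item
The fraction $\delta$ in Theorem~\ref{thm:general} depends on the game and on $T$, and it cannot in general be replaced by $1$. For $k=r=2$ the PoA of conflict-free seeking agents is $2$, while the strong PoA is $3/2$ \cite{GM09}. What is their strong PoA for $r\ge3$?
\item
Lemma~\ref{lem:realize} produces one bad equilibrium and says nothing about the others. The price of stability of conflict-free seeking agents remains to be determined.
\item
Our upper bounds apply to every subfamily of $\Hr$, but our constructions are algebraic. We do not know the exact PoA for the hypergraphs induced by discs in the plane, a family proposed in \cite{SS17}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AFV20} A.~Aloisio, M.~Flammini and C.~Vinci. The impact of selfishness in hypergraph hedonic games. In {\em Proc.\ AAAI}, 2020.

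\bibitem{APW13} E.~Anshelevich, J.~Postl and T.~Wexler. Assignment games with conflicts: price of total anarchy and convergence results via semi-smoothness. arXiv:1304.5149, 2013.

\bibitem{Bil18} V.~Bil\`o. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. {\em Theory of Computing Systems} 62, 2018.

\bibitem{BDDI25} V.~Bil\`o, A.~D'Ascenzo, M.~D'Emidio and G.~F.~Italiano. On the performance of mildly greedy players in $k$-coloring games. In {\em Proc.\ MFCS}, LIPIcs 345, article 21, 2025.

\bibitem{Ehm91} W.~Ehm. Binomial approximation to the Poisson binomial distribution. {\em Statistics \& Probability Letters} 11, 1991.

\bibitem{FF15} M.~Feldman and O.~Friedler. A unified framework for strong price of anarchy in clustering games. In {\em Proc.\ ICALP}, 2015.

\bibitem{GM09} L.~Gourv\`es and J.~Monnot. On strong equilibria in the max cut game. In {\em Proc.\ WINE}, pages 608--615, 2009.

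\bibitem{KMSV98} S.~Khanna, R.~Motwani, M.~Sudan and U.~Vazirani. On syntactic versus computational views of approximability. {\em SIAM Journal on Computing} 28, 1998.

\bibitem{KS20} P.~Kleer and G.~Sch\"afer. Topological price of anarchy bounds for clustering games on networks. arXiv:2011.09717, 2020.

\bibitem{KP09} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. {\em Computer Science Review} 3, 2009.

\bibitem{KPR13} J.~Kun, B.~Powers and L.~Reyzin. Anti-coordination games and stable graph colorings. In {\em Proc.\ SAGT}, 2013. arXiv:1308.3258.

\bibitem{PCFM19} D.~Paccagnan, R.~Chandan, B.~L.~Ferguson and J.~R.~Marden. Optimal taxes in atomic congestion games. arXiv:1911.09806, 2019.

\bibitem{PCM20} D.~Paccagnan, R.~Chandan and J.~R.~Marden. Utility design for distributed resource allocation -- Part I: Characterizing and optimizing the exact price of anarchy. arXiv:1807.01333, 2018.

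\bibitem{PR08} C.~Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. {\em Journal of the ACM} 55, 2008.

\bibitem{Ros73} R.~W.~Rosenthal. A class of games possessing pure-strategy Nash equilibria. {\em International Journal of Game Theory} 2, 1973.

\bibitem{Rou15} T.~Roughgarden. Intrinsic robustness of the price of anarchy. {\em Journal of the ACM} 62, 2015.

\bibitem{SS17} R.~Smorodinsky and S.~Smorodinsky. Hypergraphical clustering games of mis-coordination. arXiv:1706.05297, 2017.

\end{thebibliography}

\end{document}
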